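# Resilient Output Formation Tracking With All Sensors Attacked: A Guessing Law for Open-Loop Attacks of Finite Entropy or Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies output formation tracking of heterogeneous linear agents when every sensor may receive an unbounded false data injection (FDI) signal whose derivative is bounded by $D$. For an unstable follower, no causal controller rejects all such signals. We determine the damage done by an open-loop attack, that is, a signal that does not depend on the follower's true model. Let $\chi$ be the smaller of the entropy rate of the attack and the dimension of a generator that produces it. Suppose the follower is one of finitely many plants with disjoint unstable poles, taken from a compact family of unstable hyperbolic plants. Under standard regulation assumptions, the minimax time-averaged squared error is, up to constants, $D^2$ times the probability of naming the true plant in $\chi$ guesses. The constants depend neither on the number of candidates nor on the distance between their poles. The upper bound is attained by a controller that knows the plant and nothing about the attack. If $\chi<\infty$ and the long-run statistics of the attack converge, this controller gives zero time-averaged error for every admissible plant whose poles avoid a countable set. Counterexamples show that the exceptional set, the finiteness of $\chi$ and the time averaging are all needed.

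## I. Introduction

In formation tracking, a team of agents keeps a prescribed shape around a leader. For heterogeneous linear agents, the usual design combines a distributed estimator of the leader's state with a local output regulator [2]. The regulator depends on the agent's own sensors. If few of them are corrupted, redundancy can recover the state [3]. If all are corrupted, an attacker can imitate a free motion of the plant [4], so something must be assumed about the injected signal.

Feng and Hu [1] proposed to assume only that its derivative has an unknown bound, and stated that the tracking error can then be driven to zero. Later work on unbounded sensor attacks obtains ultimate boundedness [5], while exact regulation methods rely on structural assumptions about an exosystem [6]. In fact, the conclusion of [1] cannot hold for an unstable follower (Remark 5). An attack can imitate an unstable mode while that mode is small, stop, and start again. The question behind [1] therefore remains: when is zero error possible with no trusted sensor and no attack model?

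Imitating a mode requires knowing it. Model mismatch is known to expose attacks built from one nominal model [7], [8], and moving target defenses use secret time-varying parameters for this purpose [9]. These results concern detecting and isolating attacks. They do not say whether an attacker who knows a constant pole approximately can hedge over its possible values, or whether the defender can then remove the error. The main contributions of this paper answer both questions, under the assumptions of Section II.

- **A sum rule.** Fix an attack and any plants that share no pole in the closed right half-plane. Their normalized irreducible estimation errors sum to at most $D^2\chi$ (Theorem 1).
- **Zero error outside a countable set.** If $\chi<\infty$ and the attack's statistics converge, a controller without attack information achieves zero time-averaged error unless a pole lies in a countable set. For a random plant whose poles have no atoms, this error tends to zero in probability even if the statistics do not converge (Theorem 2).
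- **A guessing law.** For finitely many pole-disjoint candidates from a compact family of unstable hyperbolic plants, the minimax error over all causal controllers is found up to constants (Theorem 3). For $m$ equally likely candidates it has order $D^2\min\{1,\chi/m\}$, however close their poles are.
- **Sharpness.** An arbitrarily small entropy rate suffices to defeat any given countable set of unstable plants. Without a bound on $\chi$, one random attack defeats a whole compact family. Ordinary convergence can fail even at zero entropy (Theorem 4).

Several tools are borrowed. Recovering an unstable state from later data is stable inversion [10], and exponential weights are standard in online prediction [11]. The irreducible error is the noiseless filtering error studied by van Handel [12]. The sum rule is inspired by the entropy formula of Ledrappier and Young [13] and uses the chain-rule argument of Han [14]. The lower bound uses Le Cam's two-point method and a positivity argument of Banaszczyk [15]. To our knowledge, Theorems 1–3 are new.

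Section II formulates the problem. Section III gives the controller, the sum rule and the tracking result. Section IV proves the guessing law and the counterexamples. Section V gives an example, and Section VI concludes.

## II. Preliminaries and Problem Formulation

### A. Mathematical Preliminaries

*Notation:* $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the induced matrix norm. Floors act componentwise in an orthonormal basis, and logarithms are natural. Poles are eigenvalues of $A$, and $\sigma_+(A)$ is the set of poles with nonnegative real part. A plant is *unstable* if some pole has positive real part, and *hyperbolic* if no pole is imaginary. Plants are *pole-disjoint* if their sets $\sigma_+$ are pairwise disjoint.

*Entropy:* $H(Q\mid\mathcal F)$ is conditional Shannon entropy, and $h_\mu(S)$ is the Kolmogorov–Sinai entropy of an invertible measure-preserving map. For finite-valued $P$ and integers $n\ge1$,
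$$H(P\mid P\circ S^{-n},P\circ S^{-2n},\dots)\le n\,h_\mu(S).\tag{1}$$
Moreover, $h_\mu$ is at most the topological entropy, which does not increase under continuous factors and is subadditive under products [16].

### B. Heterogeneous Linear Multi-Agent Systems

As in [1], the followers, the leader and the formation offsets obey
$$\dot x_i=A_ix_i+B_iu_i,\qquad \dot x_0=A_0x_0,\qquad \dot x_{hi}=A_{hi}x_{hi}.$$
The formation tracking error is $e_i=C_ix_i-C_0x_0-C_{hi}x_{hi}\in\mathbb R^p$.

**Assumption 1.** $(A_i,B_i)$ is stabilizable, $(A_i,C_i)$ is detectable, $A_i$ is nonsingular, and the following equations are solvable:
$$\begin{aligned}X_iA_0&=A_iX_i+B_iU_i,& C_iX_i&=C_0,\\ X_{hi}A_{hi}&=A_iX_{hi}+B_iU_{hi},& C_iX_{hi}&=C_{hi}.\end{aligned}\tag{2}$$

Such a plant is called *admissible*. All plants below are admissible and have $p$ outputs. The condition of [1] that $(A_i,C_iA_i)$ be observable implies both detectability and nonsingularity.

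### C. Unreliable Communication Network

**Assumption 2.** The digraph may switch and be disconnected, but messages are not altered, and each follower is reached from the leader by at least one time-respecting path.

Let follower $i$ run $\dot\zeta_i=A_0\zeta_i$, and call the leader informed, with $\zeta_0=x_0$. A follower that hears from an informed node copies that node's value and becomes informed. Then $\zeta_i=x_0$ after a finite time. Only $\zeta_i-x_0\to0$ is used below, so any convergent distributed estimator may be substituted. We now fix one follower and drop its index.

### D. FDI Attack Model

The follower measures only $y^c=Cx+a$.

**Assumption 3.** The attack $a$ is Lipschitz, with $|\dot a|\le D$ almost everywhere for some $D>0$.

Let $\Omega$ be the ball of radius $D$ in $L^\infty(\mathbb R;\mathbb R^p)$ with the weak-* topology. It is compact and metrizable, and the shifts $(S_t\omega)(s)=\omega(s+t)$ form a continuous flow on it. Let $v\in\Omega$ be $\dot a$, extended by zero to negative times, and put
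$$\mu_T=\frac1T\int_0^T\delta_{S_tv}\,dt.$$
Every sequence $T_n\to\infty$ has a subsequence along which $\mu_{T_n}$ converges weakly. The limits are shift-invariant and are called the *limit measures* of $a$. If $\dot a$ is a stationary process, $\mu_T$ itself converges almost surely.

**Definition 1.** The *entropy rate* $h(a)$ is the supremum of $h_\mu(S_1)$ over all limit measures. The *dimension* $d(a)$ is the least $d$ such that
$$\dot a=g(x_a),\qquad \dot x_a=f(x_a)\ \text{ between reset times},$$
where $x_a$ is bounded in $\mathbb R^d$, the maps $f,g$ are Lipschitz, and there are $O(T)$ resets in $[0,T]$. Reset times and values are otherwise arbitrary. If no such generator exists, $d(a)=\infty$. The *complexity* of the attack is
$$\chi(a)=\min\{h(a),d(a)\}.$$

**Remark 1.** The ramps simulated in [1] have $h=0$. Suppose a device chooses one of $k$ symbols every $\tau$ seconds and forms $\dot a$ by a continuous time-invariant map of the symbol stream. Then $h\le(\log k)/\tau$, whatever its memory. Bounded smooth chaotic oscillators have finite $d$. So do piecewise linear attacks with arbitrary bounded slopes and $O(T)$ breakpoints.

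### E. Main Objective

Performance is measured by
$$J_T=\frac1T\int_0^T|e(t)|^2dt.$$
A *controller* is any causal law under which the closed loop has a unique solution on every finite interval, for every initial state and Lipschitz attack, depending measurably on them. In lower bounds, the initial states and attacks of the other agents are held fixed, so the network counts as part of the controller.

**Problem 1.** Design a controller that uses no information about the attack, and determine for which plants it achieves $J_T\to0$.

## III. Resilient Output Formation Tracking Outside a Countable Set of Poles

### A. Resilient Controller Design

We start from the linear part of the observer in [1]:
$$\dot{\hat x}=A\hat x+Bu+L_1r,\qquad \dot{\hat a}=L_2r,\qquad r=y^c-C\hat x-\hat a.$$
The errors $\tilde x=x-\hat x$ and $\tilde a=a-\hat a$ satisfy
$$\dot{\tilde x}=A\tilde x-L_1r,\qquad \dot{\tilde a}=\dot a-L_2r,\qquad r=C\tilde x+\tilde a.\tag{3}$$
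Write this as $\dot\varrho=A_\varrho\varrho+B_\varrho\dot a$ with $\varrho=\mathrm{col}(\tilde x,\tilde a)$. By Assumption 1 and the Hautus test, the pair $(\mathrm{diag}(A,0),[C\ \ I])$ is detectable. Choose $L_1,L_2$ so that $A_\varrho$ is Hurwitz. Then $\varrho$ and $r$ are bounded and do not depend on $u$.

It remains to estimate $\tilde x$ from $r$. Let $\Pi_s,\Pi_c,\Pi_u$ be the spectral projections of $A$ for the poles with negative, zero and positive real part. Put $E^u=\operatorname{im}\Pi_u$, $F=A|_{E^u}$, $z=\Pi_u\tilde x$ and $z_c=\Pi_c\tilde x$.

*Stable and imaginary modes.* Let
$$\dot q=Aq-(\Pi_s+\Pi_c)L_1r,\qquad q(0)=0.$$
List the imaginary poles with multiplicity as $\mathrm i\theta_1,\dots,\mathrm i\theta_k$. Let $\mathcal E_{\theta,L}$ be convolution with $L^{-1}e^{\mathrm i\theta s}\mathbf 1_{[0,L]}(s)$, and define
$$\hat z_c(t)=\Big(\prod_{j=1}^k(I-\mathcal E_{\theta_j,L})\,\Pi_cq\Big)(t)\quad\text{with }L=t/k.$$
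This vector is real and uses only data from $[0,t]$. Set $\hat z_c=0$ if $k=0$ or $t=0$.

*Unstable modes.* For $s\le t$, the follower can compute
$$z(s|t)=\int_s^te^{-F(s'-s)}\Pi_uL_1r(s')\,ds'.$$
Since $z$ is bounded, (3) gives $z(s)=z(s|\infty)$. Thus past values of $z$ become known and can be used to train a predictor.

Enumerate as $P_1,P_2,\dots$ the $E^u$-valued polynomials with rational coefficients in finitely many samples $r(t-s)$, $s\in\mathbb Q_{\ge0}$. Here $r=0$ at negative times. Let $\kappa=\int_0^\infty\|e^{-Fs}\Pi_uL_1\|ds$, and let $\phi_j(t)$ be the projection of $P_j(t)$ onto the ball of radius $1+\kappa\sup_{s\le t}|r(s)|$. With $\eta(t)=(1+t)^{-1/2}$, define
$$\ell_j(t)=\int_0^t|\phi_j(s)-z(s|t)|^2ds,\qquad w_j\propto2^{-j}e^{-\eta\ell_j},\qquad \hat z=\sum_jw_j\phi_j,$$
where the weights sum to one.

*Control law.* Choose $K_1$ with $A+BK_1$ Hurwitz, and apply
$$\begin{aligned}\check x&=\hat x+\Pi_sq+\hat z_c+\hat z,\\ u&=K_1\check x+(U-K_1X)\zeta+(U_h-K_1X_h)x_h.\end{aligned}\tag{4}$$
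Neither $D$ nor $\chi(a)$ enters this design. Put $\Gamma=\|C(sI-A-BK_1)^{-1}BK_1\|_{H_\infty}$.

For the analysis, define the steady-state error
$$\varrho^\circ(\omega)=\int_{-\infty}^0e^{-A_\varrho s}B_\varrho\omega(s)\,ds,$$
and let $r^\circ,z^\circ,z_c^\circ$ be the corresponding linear images. These functions are continuous on $\Omega$, and $\varrho(t)-\varrho^\circ(S_tv)\to0$. Let $\mathcal R_t$ be the $\sigma$-algebra generated by $r^\circ\circ S_s$, $s\le t$. The *irreducible error* under a limit measure $\mu$ is
$$M(\mu)=\mathbb E_\mu\big|z^\circ-\mathbb E_\mu[z^\circ\mid\mathcal R_0]\big|^2.$$

Call $\mathrm i\theta$ an *eigenvalue of* $\mu$ if some nonzero $f\in L^2(\mu)$ satisfies $f\circ S_t=e^{\mathrm i\theta t}f$ for all $t$. There are only countably many, since their eigenspaces are orthogonal and $L^2(\mu)$ is separable.

**Proposition 1.** Under Assumptions 1–3, controller (4) keeps $e$ bounded. If $\mu_{T_n}\to\mu$ and no imaginary pole is an eigenvalue of $\mu$, then
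$$\limsup_nJ_{T_n}\le\Gamma^2M(\mu).$$

*Proof:* Step (i): unstable modes. Define $\ell_j^*,w_j^*$ as above with $z(s)$ in place of $z(s|t)$. The $\phi_j$ are uniformly bounded, and $|z(s)-z(s|t)|$ decays exponentially in $t-s$. Hence $|\ell_j-\ell_j^*|\le c$ for all $j,t$, and $w_j\le e^{2c\eta}w_j^*$. Consider
$$\Phi=-\eta^{-1}\log\sum_j2^{-j}e^{-\eta\ell_j^*}.$$
For fixed losses this is nonincreasing in $\eta$, by the power mean inequality. Since $\eta$ decreases, convexity gives
$$\dot\Phi\ge\sum_jw_j^*|\phi_j-z|^2\ge|\hat z-z|^2-O(\eta).$$
Also $\Phi(0)=0$ and $\Phi\le\ell_j^*+j\log2/\eta$. Since $|z|\le\kappa\sup|r|$, the projection ball eventually contains $z(t)$, after which projecting does not increase the loss. Thus, for each $j$,
$$\int_0^T|\hat z-z|^2dt\le\int_0^T|P_j-z|^2dt+O(\sqrt T).\tag{5}$$
Divided by $T=T_n$, the right side tends to $\mathbb E_\mu|P_j^\circ-z^\circ|^2$, where $P_j^\circ$ is the same polynomial in the variables $r^\circ\circ S_{-s}$. These variables are bounded and generate $\mathcal R_0$, so the $P_j^\circ$ are dense in $L^2(\mathcal R_0;E^u)$. The infimum over $j$ is therefore $M(\mu)$.

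Step (ii): the other modes. By (3),
$$(\Pi_s+\Pi_c)\tilde x-q=e^{At}(\Pi_s+\Pi_c)\tilde x(0).$$
The stable part tends to zero. The operator $I-\mathcal E_{\theta,L}$ lowers the degree of a polynomial multiple of $e^{\mathrm i\theta t}$, so the product in $\hat z_c$ annihilates the remaining part. Telescoping gives
$$(z_c-\hat z_c)(t)=\sum_j(N_j\mathcal E_{\theta_j,L}z_c)(t),\qquad N_j=\prod_{j'<j}(I-\mathcal E_{\theta_{j'},L}).$$
In particular, this error is bounded.

Fix $b>0$. The kernel of $\mathcal E_{\theta,L}-\mathcal E_{\theta,L}\mathcal E_{\theta,b}$ has $L^1$ norm at most $2b/L$, and the kernel of $N_j\mathcal E_{\theta_j,L}$ is bounded by $2^k/L$. Extending $z_c$ by zero, we obtain
$$|(z_c-\hat z_c)(t)|\le\frac ct\Big(b+\sum_j\int_0^t|\mathcal E_{\theta_j,b}z_c|\,ds\Big),$$
with $c$ independent of $b$. For $0<\delta<1$, it follows that
$$\limsup_n\sup_{[\delta T_n,T_n]}|z_c-\hat z_c|\le\frac c\delta\sum_j\mathbb E_\mu\Big|\frac1b\int_0^be^{\mathrm i\theta_js}z_c^\circ\circ S_{-s}\,ds\Big|.$$
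By the mean ergodic theorem, the right side tends to zero as $b\to\infty$. Since $\delta$ is arbitrary, the mean square of $z_c-\hat z_c$ over $[0,T_n]$ tends to zero.

Step (iii): the closed loop. Put $\bar x=x-Xx_0-X_hx_h$. By (2) and (4), $e=C\bar x$ and
$$\dot{\bar x}=(A+BK_1)\bar x-BK_1(x-\check x)+B(U-K_1X)(\zeta-x_0).$$
The input $x-\check x$ is bounded, and the last term tends to zero. By Steps (i) and (ii), the mean square of $x-\check x$ over $[0,T_n]$ has limit superior at most $M(\mu)$. Both claims follow. ∎

### B. A Sum Rule Over Plants

Let $\mathcal L$ be the space of functionals $\omega\mapsto\int_{-\infty}^0\varphi^T\omega\,ds$ with $\varphi\in L^1$. Vector-valued functionals are treated componentwise. The attack histories that a plant cannot see form the space
$$W=\{\omega\in L^\infty((-\infty,0];\mathbb R^p):\ r^\circ(S_{-t}\omega)=0\ \text{ for all }t\ge0\}.$$
It is invariant under $S_{-t}$ for $t\ge0$.

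**Lemma 1.** The space $W$ is finite-dimensional and consists of exponential polynomials with exponents in $\sigma_+(A)$. On $W$, we have $z^\circ\circ S_{-t}=e^{-Ft}z^\circ$ for $t\ge0$. Every functional in $\mathcal L$ that vanishes on $W$ is $\mathcal R_0$-measurable.

*Proof:* For $\omega\in W$, the function $s\mapsto\varrho^\circ(S_s\omega)$ is a bounded solution of (3) on $(-\infty,0]$ with input $\omega$ and $r=0$. Hence $\tilde x(s)=e^{As}\xi$ with $\Pi_s\xi=0$, and $\omega(s)=-CAe^{As}\xi$. This proves the first two claims.

By the Hahn–Banach theorem, a functional vanishing on $W$ lies in the $L^1$-closed span of the components of $r^\circ\circ S_{-t}$, $t\ge0$. Convergence in $L^1$ implies uniform convergence on $\Omega$, which proves the last claim. ∎

For an unstable plant, choose $\tau_0>0$ with $\|e^{-F\tau_0}\|^2\le1/2$, and put
$$c_z=1+\int_0^\infty\|[\Pi_u\ \ 0]e^{A_\varrho s}B_\varrho\|\,ds,\qquad K=4c_z^2\tau_0\max\{1,\|F\|\}.$$
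Then $|z^\circ|\le R:=c_zD$ on $\Omega$. The next lemma shows that an error at one scale forces uncertainty at every finer scale.

**Lemma 2.** Fix an unstable plant, a limit measure $\mu$ and $c>0$. Let $Q$ be finite-valued. Suppose that a $\sigma(Q)\vee\mathcal R_0$-measurable vector $\bar z\in E^u$ satisfies $|e^{FT}(\bar z-z^\circ)|\le c$. Then
$$H(Q\mid\mathcal R_0)\ge\frac{M(\mu)}{4R^2\tau_0}\,T-O(1),$$
where the last term is independent of $T\ge0$ and $Q$.

*Proof:* Write $z_t=z^\circ\circ S_t$. By (3), $z_t-e^{F(t-s)}z_s$ is $\mathcal R_t$-measurable for $s\le t$. By stationarity, the mean-square error of estimating $z_t$ from $\mathcal R_{t+\tau_0}$ is therefore at most $M/2$. So the orthogonal projection
$$\Delta_t=\mathbb E[\,\cdot\mid\mathcal R_{t+\tau_0}]-\mathbb E[\,\cdot\mid\mathcal R_t]$$
satisfies $\mathbb E|\Delta_tz_t|^2\ge M/2$.

For $0\le t\le T$, let $\bar z_t$ be the projection of $z_t+e^{Ft}(\bar z-z_0)$ onto the ball of radius $R$. It is $\sigma(Q)\vee\mathcal R_t$-measurable, and $|\bar z_t-z_t|\le\delta_t:=c\|e^{-F(T-t)}\|$. Thus
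$$\mathbb E|\Delta_t\bar z_t|^2\ge M/2-2R\delta_t.$$

Write $\bar z_t=\sum_j\mathbf 1_{\{Q=j\}}f_j$, where $f_j$ is $\mathcal R_t$-measurable and $|f_j|\le R$. If $p_t$ is the conditional law of $Q$ given $\mathcal R_t$, then
$$\Delta_t\bar z_t=\sum_j\big(p_{t+\tau_0}(j)-p_t(j)\big)f_j.$$
Pinsker's inequality gives
$$\mathbb E|\Delta_t\bar z_t|^2\le2R^2\big[H(Q\mid\mathcal R_t)-H(Q\mid\mathcal R_{t+\tau_0})\big].$$
Sum over the multiples $t$ of $\tau_0$ in $[0,T]$. There are at least $T/\tau_0$ of them, the entropies telescope, and $\sum_t\delta_t=O(1)$. ∎

**Theorem 1 (sum rule).** Let $a$ satisfy Assumption 3, and let $\mu$ be a limit measure of $a$. For any pole-disjoint unstable admissible plants $l=1,\dots,m$, with any stabilizing observer gains,
$$\sum_{l=1}^m\frac{M_l(\mu)}{K_l}\le D^2\chi(a).\tag{6}$$
Here $K_l$ is the constant $K$ of plant $l$ and does not depend on the other plants.

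*Proof:* Step (i): separating the plants. Fix $\epsilon>0$. By Lemma 1, the sum $W_1+\dots+W_m$ is direct, and restriction to $[-\epsilon,0]$ is injective on it. Hence there are $E_l^u$-valued functionals $\alpha_l$, with kernels supported in $[-\epsilon,0]$, such that
$$\alpha_l=z_l^\circ\ \text{ on }W_l,\qquad \alpha_l=0\ \text{ on }W_j\quad(j\ne l).$$
Let $\mathcal G$ be generated by the functionals in $\mathcal L$ that vanish on every $W_j$. By Lemma 1, $\mathcal G\subset\mathcal R_0^l$, and both $z_l^\circ-\alpha_l$ and the $\alpha_j$ with $j\ne l$ are $\mathcal R_0^l$-measurable.

Let $Q_l$ be any finite-valued function of $\alpha_l$, and let $Q=(Q_1,\dots,Q_m)$. The chain rule gives
$$H(Q\mid\mathcal G)=\sum_lH(Q_l\mid\mathcal G,Q_1,\dots,Q_{l-1})\ge\sum_lH(Q_l\mid\mathcal R_0^l).\tag{7}$$

Step (ii): the entropy bound. For an integer $T\ge1$, take $Q_l=\lfloor e^{F_lT}\alpha_l\rfloor$. Lemma 2 applies with $\bar z=e^{-F_lT}Q_l+z_l^\circ-\alpha_l$. By (7),
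$$H(Q\mid\mathcal G)\ge T\sum_l\frac{M_l}{K_lD^2}-O(1).$$

For an upper bound, put
$$\Xi=(e^{F_lT}\alpha_l-\alpha_l\circ S_T)_{l\le m},\qquad P=\lfloor\Xi\rfloor.$$
The difference $Q-P$ is bounded uniformly in $T$, so $H(Q\mid P)=O(1)$. By Lemma 1, $\Xi\circ S_{-nT}$ belongs to $\mathcal L$ and vanishes on every $W_j$, for each $n\ge1$. Hence all $P\circ S_{-nT}$ are $\mathcal G$-measurable, and (1) gives
$$H(Q\mid\mathcal G)\le H(P\mid\mathcal G)+O(1)\le T\,h(a)+O(1).$$
Letting $T\to\infty$ proves (6) with $h(a)$ in place of $\chi(a)$.

Step (iii): the dimension bound. Suppose $d=d(a)<\infty$, with at most $\nu T$ resets in $[0,T]$ for large $T$. Fix a closed ball containing the trajectory of $x_a$. Let $Z\subset\Omega$ consist of the signals that agree on $[-\epsilon,0]$ with a reset-free output of the generator started in this ball. The set $Z$ is closed. It contains $S_tv$ whenever $t\ge\epsilon$ and $[t-\epsilon,t]$ contains no reset. Hence $\mu(Z)\ge1-\nu\epsilon$.

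Take $Q_l=\lfloor\alpha_l/\delta\rfloor$ with $0<\delta<1$, and put $N=\sum_l\dim E_l^u$. On $Z$, the vector $(\alpha_l)_l$ lies in a Lipschitz image of a $d$-dimensional ball. So $Q$ takes $O(\delta^{-d})$ values on $Z$ and $O(\delta^{-N})$ values on $\Omega$. Therefore
$$H(Q)\le(d+N\nu\epsilon)\log(1/\delta)+O(1).$$
Apply Lemma 2 to plant $l$ with $\bar z=\delta Q_l+z_l^\circ-\alpha_l$ and $T=\log(1/\delta)/\|F_l\|$. By (7),
$$H(Q)\ge\log(1/\delta)\sum_l\frac{M_l}{K_lD^2}-O(1).$$
Letting $\delta\to0$ and then $\epsilon\to0$ proves (6) with $d(a)$. ∎

The functionals $\alpha_l$ can be large when poles are close. Their size enters only the $O(1)$ terms, which is why (6) contains no pole separation.

### C. Resilient Tracking With Zero Average Error

**Theorem 2.** Suppose that Assumptions 1–3 hold. Fix an attack with $\chi(a)<\infty$, and use controller (4).

(a) If $\mu_{T_n}\to\mu$, there is a countable set $\Lambda(\mu)$ in the closed right half-plane such that $J_{T_n}\to0$ for every admissible plant with no pole in $\Lambda(\mu)$ and every initial state. In particular, if $\mu_T$ converges, then $J_T\to0$ for these plants.

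(b) Let the plant be random and almost surely admissible, with the design chosen measurably. Suppose that each fixed $\lambda$ with $\operatorname{Re}\lambda\ge0$ is a pole with probability zero. Then $J_T\to0$ in probability, whether or not $\mu_T$ converges.

*Proof:* (a) Call a plant, together with its observer gains, *resonant* if $M(\mu)>0$. Resonant plants are unstable. By Zorn's lemma, there is a maximal pole-disjoint family of resonant plants. By Theorem 1, at most $nD^2\chi(a)$ of its members have $M/K\ge1/n$, so the family is countable.

Let $\Lambda(\mu)$ consist of the eigenvalues of $\mu$ and the sets $\sigma_+$ of all members of this family. By maximality, every resonant plant has a pole in $\Lambda(\mu)$. For a plant with no such pole, Proposition 1 gives $J_{T_n}\to0$.

(b) Every sequence of horizons tending to infinity has a subsequence along which $\mu_T$ converges to some $\mu$. This subsequence does not depend on the plant. Almost surely no pole lies in $\Lambda(\mu)$, so $J_T\to0$ almost surely along it. This proves convergence in probability. ∎

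**Remark 2.** The distribution in (b) may be concentrated arbitrarily close to a model known to the attacker. It is essential that the same signal is used for all plants. An attacker who reads the plant's signals may learn its poles, as the robust attacks of [8] suggest, and is not covered by (b).

**Remark 3.** For hyperbolic plants, (a) is stable under small noise. Process and sensor noise of amplitude $\delta$ change $r$, $\tilde x$, $q$ and $z(\cdot|\infty)$ by $O(\delta)$. Inequality (5) still holds with $z(\cdot|\infty)$ as the target. Choosing $j$ first and then $\delta$ shows that the worst-case value of $\limsup_nJ_{T_n}$ tends to zero with $\delta$.

## IV. Minimax Tracking Error With Multiple Candidate Plants

Let $\mathcal P$ be a compact set of admissible, unstable, hyperbolic plants of fixed dimensions. Take pole-disjoint candidates $l=1,\dots,m$ from $\mathcal P$, with probabilities $\pi_1\ge\dots\ge\pi_m$.

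**Problem 2.** For a budget $\bar\chi>0$, determine
$$V(\bar\chi)=\inf_{\text{controllers}}\ \sup\ \limsup_{T\to\infty}\sum_{l=1}^m\pi_lJ_T^l.$$
Each candidate has its own controller. The supremum is over initial states and over one common attack with $|\dot a|\le D$ and $\chi(a)\le\bar\chi$.

The answer involves the guessing function
$$G(s)=\max\Big\{\sum_l\pi_lb_l:\ 0\le b_l\le1,\ \sum_lb_l\le s\Big\}.$$
For integer $s$, this is the best probability of naming the true plant in $s$ guesses. Between integers it is linear.

### A. Attacks That Imitate Several Plants

Fix a smooth $\vartheta$ with $\vartheta=1$ on $(-\infty,0]$ and $\vartheta=0$ on $[1,\infty)$. A *pulse* of an unstable plant is
$$\psi(s)=\vartheta(s)Ce^{As}\xi,\qquad 0\ne\xi\in E^u.$$
By detectability, $c_\psi:=\int_{-1}^0|\psi|^2ds>0$. Say that a random function $Y$ *hides* $\psi$ *at level* $\beta$ if the laws of $Y$ and $Y+\psi$ have total variation distance at most $1-\beta$.

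**Lemma 3.** Let $a(t)=a_1(t)+\epsilon Y(t-t_0)$ be Lipschitz, where $t_0\ge1$, $\epsilon>0$, and $Y$ hides the pulse $\psi$ at level $\beta$. Let $a_1$, $Y$ and $x(0)$ be independent, with $x(0)$ standard Gaussian. Then every controller satisfies
$$\mathbb P\Big(\int_{t_0-1}^{t_0}|e|^2dt\ge\frac{\epsilon^2c_\psi}4\Big)\ge\frac{\beta-\epsilon|e^{-Ft_0}\xi|}2.$$

*Proof:* Replace $Y$ by $Y+\psi$ and $x(0)$ by $x(0)-\epsilon e^{-Ft_0}\xi$. On $[0,t_0]$ these changes cancel in $y^c$, so the input is unchanged, while $e$ changes by $-\epsilon\psi(t-t_0)$. The stated event therefore occurs in at least one of the two experiments. Their data have total variation distance at most $1-\beta+\epsilon|e^{-Ft_0}\xi|$. The two probabilities thus sum to at least one and differ by at most this distance. ∎

Adding $k$ independent pulses would hide each of them, but the amplitude could grow with $k$. The next lemma avoids this growth. Fix $\gamma>0$, and let $\mathcal H$ be the Hilbert space of functions $f:\mathbb R\to\mathbb R^p$ that vanish on $[1,\infty)$ and have finite norm
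$$\|f\|_{\mathcal H}^2=\sum_{j=0}^3\int e^{-2\gamma s}|f^{(j)}(s)|^2ds.$$
The Sobolev inequality on unit intervals gives $|f^{(j)}(s)|\le c_\gamma e^{\gamma s}\|f\|_{\mathcal H}$ for $j\le2$. Put $\|f\|_*=\int e^{-\gamma s/2}|f''|\,ds$. Elements of the completion of $\mathcal H$ in this norm are $C^1$, vanish on $[1,\infty)$, and satisfy
$$|f'(s)|\le e^{\gamma s/2}\|f\|_*,\qquad |f(s)|\le(2/\gamma)e^{\gamma s/2}\|f\|_*.\tag{8}$$

**Lemma 4.** Let $\beta=e^{-5/2}/16$. There is a constant $c_*$, depending only on $\gamma$ and $p$, with the following properties.

(a) For any $\psi_1,\dots,\psi_k$ in the unit ball of $\mathcal H$, some random $Y$ with at most $3^k$ values and $\|Y\|_*\le c_*$ hides every $\psi_l$ at level $\beta$.

(b) Some random $Y$ with $\|Y\|_*\le c_*$ hides every element of the unit ball of $\mathcal H$ at level $\beta$.

*Proof:* Step (i): a dimension-free moment bound. On $\{-1,0,1\}^k$, let $\mathsf P_0$ be the product law with weights $(1/4,1/2,1/4)$. Define
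$$Y_0(n)=\sum_ln_l\psi_l,\qquad \mathsf P(n)\propto\mathsf P_0(n)\,e^{-\|Y_0(n)\|_{\mathcal H}^2/2}.$$
Let $\mathsf g$ be standard Gaussian on the span of the $\psi_l$. For $f$ in this span,
$$I(f):=\mathbb E_{\mathsf P_0}e^{-\|Y_0-f\|_{\mathcal H}^2/2}=\mathbb E\Big[e^{-\mathrm i\langle\mathsf g,f\rangle}\prod_l\cos^2\frac{\langle\mathsf g,\psi_l\rangle}2\Big]\le I(0).$$
It follows that
$$\mathbb E_{\mathsf P}e^{\langle f,Y_0\rangle}=e^{\|f\|_{\mathcal H}^2/2}\,\frac{I(f)}{I(0)}\le e^{\|f\|_{\mathcal H}^2/2}.$$
Expanding at zero gives $\mathbb E_{\mathsf P}\langle f,Y_0\rangle^2\le\|f\|_{\mathcal H}^2$. By orthogonal projection, this holds for all $f\in\mathcal H$. Apply it to the functionals that evaluate the components of $Y_0''(s)$. Then
$$\mathbb E_{\mathsf P}\|Y_0\|_*\le c_1:=\sqrt p\,c_\gamma\int_{-\infty}^1e^{\gamma s/2}ds.$$
Also $\|\psi_l\|_*\le c_1$.

Step (ii): overlap. Consider the event
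$$\mathcal A_l=\{n_l\le0,\ \langle\psi_l,Y_0\rangle\le2,\ \|Y_0\|_*\le8c_1\}.$$
Symmetry and the inequalities of Chebyshev and Markov give $\mathsf P(\mathcal A_l)\ge1/2-1/4-1/8=1/8$. On $\mathcal A_l$, increasing $n_l$ by one multiplies the probability by at least
$$\tfrac12e^{-\langle\psi_l,Y_0\rangle-\|\psi_l\|_{\mathcal H}^2/2}\ge\tfrac12e^{-5/2}.$$
Let $Y$ be $Y_0$ conditioned on $\|Y_0\|_*\le c_*:=9c_1$. On $\mathcal A_l$, both $Y_0$ and $Y_0+\psi_l$ satisfy this bound, and conditioning only increases their probabilities. So the laws of $Y$ and $Y+\psi_l$ dominate a common measure of mass at least $\beta$. This proves (a).

Step (iii): the Gaussian case. Take $Y_0=\sum_j\mathsf g_jf_j$, where $(f_j)$ is an orthonormal basis of $\mathcal H$ and the $\mathsf g_j$ are independent standard Gaussians. Since $\sum_j|f_j''(s)|^2\le pc_\gamma^2e^{2\gamma s}$, the series converges in mean for $\|\cdot\|_*$, and $\mathbb E\|Y_0\|_*\le c_1$. The Cameron–Martin formula [17] states that
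$$\mathbb P(Y_0\in E+\psi)=\mathbb E\big[\mathbf 1_E(Y_0)\,e^{-\langle\psi,Y_0\rangle-\|\psi\|_{\mathcal H}^2/2}\big],$$
where $\langle\psi,Y_0\rangle=\sum_j\mathsf g_j\langle\psi,f_j\rangle$. Step (ii), without the condition on $n_l$, now proves (b). ∎

### B. The Guessing Law

**Theorem 3.** Under Assumption 2, there are constants $c_-,c_+>0$, depending only on $\mathcal P$, such that
$$c_-D^2G(\bar\chi)\le V(\bar\chi)\le c_+D^2G(\bar\chi)$$
for all finite pole-disjoint sets of candidates in $\mathcal P$, all probabilities $\pi_l$, and all $D,\bar\chi>0$. Controller (4), with gains depending only on the plant, attains the upper bound. For equally likely candidates, $G(\bar\chi)=\min\{1,\bar\chi/m\}$.

*Proof:* Step (i): upper bound. Stabilizing gains remain stabilizing for nearby plants, and spectral projections are continuous at hyperbolic matrices. By compactness, the gains can be taken from a finite list so that $\Gamma$, $c_z$ and $K$ are bounded on $\mathcal P$. Let $\bar K$ bound both $K$ and $c_z^2$.

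Given an attack and initial states, choose horizons that attain the limit superior and along which $\mu_T\to\mu$. The numbers $b_l=M_l(\mu)/(\bar KD^2)$ lie in $[0,1]$, and Theorem 1 gives $\sum_lb_l\le\bar\chi$. Proposition 1 bounds the cost by $(\sup\Gamma^2)\bar KD^2G(\bar\chi)$.

Step (ii): the attack. Choose $\gamma>0$ such that $\|e^{As}\Pi_u\|\le ce^{2\gamma s}$ for $s\le0$, uniformly on $\mathcal P$. For each plant choose $\xi\in E^u$ of a fixed small length, so that its pulse lies in the unit ball of $\mathcal H$. By compactness, $c_\psi\ge c_0>0$ uniformly.

Put $s=\min\{\bar\chi,m\}$, $k=\lceil s\rceil$ and $\tau=(k/s)\log3>1$. Apply Lemma 4(a) to the pulses of the $k$ most likely plants. With independent copies $Y_j$ and $t_j=j\tau$, let
$$a(t)=\epsilon\sum_{j\ge1}Y_j(t-t_j),\qquad \epsilon=\frac{D(1-e^{-\gamma/2})}{c_*e^{\gamma/2}}.\tag{9}$$
The gaps between the $t_j$ are at least one, so (8) shows that $a$ is bounded and $C^1$, with $|\dot a|\le D$.

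Every limit measure of every realization is carried by the derivatives of translates of the two-sided sums of this form. That set is a continuous factor of the suspension, with period $\tau$, of the full shift on at most $3^k$ symbols. Hence $h(a)\le k\log3/\tau=s\le\bar\chi$.

Step (iii): lower bound. Fix any controllers and use independent standard Gaussian initial states. Let $\mathcal A_{lj}$ be the event that plant $l$ has $\int_{t_j-1}^{t_j}|e|^2dt\ge\epsilon^2c_0/4$. Lemma 3 gives $\mathbb P(\mathcal A_{lj})\ge\beta/2-o(1)$ as $j\to\infty$, for $l\le k$. Fatou's lemma for bounded variables yields
$$\mathbb E\limsup_n\frac1{n\tau}\sum_{l\le k}\pi_l\sum_{j\le n}\mathbf 1_{\mathcal A_{lj}}\ge\frac{\beta\,G(k)}{2\tau}.$$
Some realization therefore has cost at least $\epsilon^2c_0\beta G(k)/(8\tau)$.

Finally, $(s/k)G(k)\ge G(\bar\chi)/2$. For $s\le1$ the left side equals $G(s)=G(\bar\chi)$, and for $s>1$ we have $s/k\ge1/2$. This proves the lower bound. ∎

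**Remark 4.** If $D$ is known, the law also holds when the defender is not told which candidate is true. The candidates have distinct transfer matrices, since their unstable poles are controllable and observable. Apply zero input on $[0,1/2]$ and a step on $[1/2,1]$, in a direction that distinguishes every pair. Two forced responses then differ by a nonanalytic function proportional to the step. The free responses and $a(0)$ lie in a finite-dimensional space of analytic functions, and $|a-a(0)|\le D$ on $[0,1]$. A large enough step therefore identifies the plant, after which (4) can be used.

### C. Sharpness of the Assumptions

**Theorem 4.** Let $D>0$, and let $x(0)$ be standard Gaussian and independent of the attack. In each case below there is one random $C^1$ attack with $|\dot a|\le D$ that has the stated effect under every controller.

(a) Given countably many unstable admissible plants and $h_0>0$, the attack has $h(a)\le h_0$, and $\liminf_T\mathbb EJ_T>0$ for each of these plants.

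(b) For every plant in $\mathcal P$, $\liminf_T\mathbb EJ_T\ge cD^2$, where $c>0$ depends only on $\mathcal P$.

(c) The attack has $h(a)=0$, and $\mathbb P(e(t)\not\to0)\ge\beta/2$ for every plant in $\mathcal P$.

*Proof:* (a) Choose a pulse $\psi_l$ for each plant, and periods $\tau_l\ge1$ with $\sum_l(\log2)/\tau_l\le h_0$. With independent fair bits $n_{lj}$, put
$$a(t)=\sum_l\epsilon_l\sum_{j\ge1}n_{lj}\psi_l(t-j\tau_l).$$
Choose $\epsilon_l>0$ so that the $l$th term and its derivative are bounded by $2^{-l}D$. The limit measures are carried by a continuous factor of a product of suspended binary shifts, so $h(a)\le h_0$. Each $n_{lj}\psi_l$ hides $\psi_l$ at level $1/2$. Apply Lemma 3 at the times $j\tau_l$.

(b) Use (9) with $t_j=j$ and the law from Lemma 4(b), and apply Lemma 3 at each $t_j$.

(c) Use the same law with $t_j=j^2$. By (8), $T^{-1}\int_0^T|\dot a|\,dt\to0$, so the only limit measure is $\delta_0$ and $h(a)=0$. By Lemma 3 and Fatou's lemma, with probability at least $\beta/2$ we have $\int_{t_j-1}^{t_j}|e|^2dt\ge\epsilon^2c_0/4$ for infinitely many $j$. ∎

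**Remark 5.** Theorem 4 applies to the followers simulated in [1], which are hyperbolic and have a pole at $1$. Hence [1, Theorem 2] does not hold for all attacks with bounded derivative. The difficulty is in [1, Proposition 2]. Its Lyapunov matrix $\bar C_i^T\bar C_iP_i\bar C_i^T\bar C_i$ has size $n_i+p$ and rank at most $p$, so it cannot be positive definite.

## V. An Example

Consider $\dot x=\lambda x+u$ and $y^c=x+a$, with $\lambda\in[1,2]$ and zero reference. An attacker who believes that the pole is $\lambda_0\in[1,2]$ uses
$$a(t)=\sum_{j\ge1}n_j\psi(t-2j),\qquad \psi(s)=\vartheta(s)e^{\lambda_0s},$$
with independent fair bits $n_j$. Then $h(a)\le(\log2)/2$. If $\lambda=\lambda_0$, Lemma 3 shows that no controller achieves zero average error for all realizations and initial states.

Every stabilizing finite-dimensional linear time-invariant controller fails for every $\lambda$. Its transfer function from $a$ to $e$ is rational and equals $-1$ at $s=\lambda$, so it is nonzero at almost every frequency. The attack has a spectral component with density proportional to $|\hat\psi|^2$, which therefore reaches $e$.

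In contrast, Theorem 2 shows that (4) achieves $J_T\to0$ almost surely for all but countably many $\lambda$. Here the available information can be seen directly. On $(2j-1,2j)$ the attack is a multiple of $e^{\lambda_0t}$, so
$$\dot y^c-\lambda y^c-u=(\lambda_0-\lambda)a.$$
Any mismatch reveals $a$, although a small mismatch makes the recovery ill-conditioned. Theorem 3 shows that hedging has limited value. Against $m$ equally likely poles in $[1,2]$, an attack that forces a fixed fraction of the maximal error needs complexity of order $m$.

## VI. Conclusion

With every sensor attacked, a bound on the attack's derivative does not suffice for exact formation tracking. For open-loop attacks of finite entropy rate or dimension, however, the damage is limited by the attacker's ability to guess an unstable pole exactly. Over pole-disjoint candidates from a compact unstable hyperbolic family, one unit of complexity is worth one guess, up to constants. When the poles have no atoms, a controller without attack information makes the time-averaged error vanish in probability.

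The results are asymptotic. Controller (4) uses an exact plant model and unbounded memory, and no convergence rate is claimed. Efficient implementations and attackers with limited access to the plant's signals are not addressed here.
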